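# Recovery Guarantees for CP and Quadratic Tensors at the Parameter Count

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d\times d\times d$ tensor built from three $d\times r$ factor matrices has about $3dr$ parameters. The standard polynomial time guarantees for exact completion of CP tensors require at least $d^{3/2}$ random entries. Quadratic tensors avoid this cost, but their guarantees still exceed the parameter count by unbounded factors. We show that, for random factors, $(3+\varepsilon)dr$ entries suffice for exact completion in polynomial time, and that the constant $3$ is optimal. This holds for the pairwise interaction and translational embedding models. It also holds for CP tensors whose factor entries have squared mean at least one third of their variance, such as uniform entries in $[0,1]$. For every other nonzero mean, $O(dr)$ entries suffice. The rank may grow as a small power of $d$. The algorithm is a form of alternating ridge regression in which color coding lets every round use almost all of the data as if it were fresh.

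## 1 Introduction

In tensor completion, one observes a few entries of a structured tensor and must infer the rest. For the CP model $T_{ijk}=\sum_{l\le r}A_{il}B_{jl}C_{kl}$, efficient algorithms typically need $d^{3/2}$ or more uniformly random entries [2–6], although the model has only about $3dr$ parameters.

Zhang, Sharan, Charikar and Liang [1] took this gap as a reason to study quadratic tensors, where a quadratic function replaces the triple product. They proved approximate recovery from $O(dr^4\log d/\varepsilon^2)$ entries for incoherent factors. Their experiments at rank five point to a much sharper statement: recovery fails at $2dr$ entries and succeeds at $3dr$.

This leaves two questions. Can an efficient algorithm reach the parameter count? Must one give up the triple product to do so?

**Main Results.** There is an absolute constant $c_0>0$ such that our results hold for
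$$\exp\big((\log\log d)^7\big)\le r\le d^{c_0}.\tag{1}$$

**Theorem 1.** *Let the factor entries be i.i.d. from a fixed sub-Gaussian law with mean $\mu$ and variance $1$. Fix $\varepsilon>0$. With probability $1-o(1)$, a polynomial time algorithm recovers $T$ exactly from $(\alpha_\star+\varepsilon)dr$ uniformly random entries, where*

- *$\alpha_\star=3$ for the pairwise interaction and translational embedding models;*
- *$\alpha_\star=\max\{3,\ \tfrac32+\tfrac1{2\mu^2}\}$ for the CP model with $\mu\ne0$.*

*If the law has a density, no algorithm recovers $T$ from $(3-\varepsilon)dr$ entries.*

Running times count real arithmetic and standard matrix decompositions. Exact recovery means that, on one event of probability $1-o(1)$, every accuracy $2^{-B}$ is reached in time $\mathrm{poly}(d,B)$.

**Summary.** A nonzero pairwise part is enough for completion from $O(dr)$ entries, even in the presence of a triple product. If the pairwise part has at least as much variance as the triple product, the computational and information-theoretic thresholds coincide, including the leading constant.

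**Notations.** We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the Euclidean, operator, Frobenius and $L^p$ norms, and $\odot$ for the entrywise product. Set
$$\ell=\exp((\log\log d)^3),\qquad p=2\lfloor \log d/(\log\log d)^2\rfloor .$$
Then $\ell^{-p}=d^{-\omega(1)}$, $d^{C/p}\le\ell$, $(\log d)^{Cp}=d^{o(1)}$ and $\ell^{C\log\ell}=r^{o(1)}$.

An event holds *w.o.p.* if it has probability $1-d^{-\omega(1)}$. We write $X\prec Y$ for $|X|\le\ell^CY$. Thus $\|X\|_p\prec Y$ implies $X\prec Y$ w.o.p. The symbol $\eta$ denotes any bound $r^Cd^{-1/2}$ with $C$ absolute, and $c_0$ is chosen so that all such bounds below are at most $d^{-1/3}$. Other constants may depend on the fixed parameters, but never on the iteration.

**Organization.** Section 2 gives the model and Section 3 discusses earlier work. Section 4 describes the algorithm and reduces its analysis to two lemmas. Section 5 concludes. The appendices contain the remaining proofs.

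## 2 Preliminaries

Call the $3d$ indices *vertices*. Vertex $v$ has a factor $u_v\in\mathbb R^r$. All coordinates are independent, with mean $0$, variance $1$ and bounded sub-Gaussian norm, and their law depends only on the mode. Let
$$T_{ijk}=\sum_{l=1}^r\kappa(u_{il},u_{jl},u_{kl}),$$
$$\kappa(a,b,c)=c_3\,abc+c_2(ab+ac+bc)+\kappa_1(a)+\kappa_2(b)+\kappa_3(c),$$
where $c_2\neq0$ and the $\kappa_i$ are polynomials of degree at most two. Define
$$\alpha_\star=\max\Big\{3,\ \frac{3c_2^2+c_3^2}{2c_2^2}\Big\}.$$

**Example (CP).** Factors of mean $\mu$ give $\kappa=(a+\mu)(b+\mu)(c+\mu)$, so $c_3=1$ and $c_2=\mu$. The uniform law on $[0,1]$ has $\mu^2=3$ after scaling.

**Example (quadratic models).** The pairwise interaction model [10] has $c_3=0$ and $c_2=1$. The translational model $|A_i+B_j-C_k|^2$ of [11] has $c_3=0$ and $c_2=2$, after changing the sign of $C$. In both models, centering the factors changes only the $\kappa_i$.

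We separate the interactions from the main effects by writing
$$T_{ijk}=\Phi(u_i,u_j,u_k)+\beta_i+\beta_j+\beta_k,\qquad \Phi(u,u',u'')=\langle u,Z(u',u'')\rangle+\Phi_0(u',u''),$$
where $Z(u',u'')=c_2(u'+u'')+c_3\,u'\odot u''$ and $\Phi_0(u',u'')=c_2\langle u',u''\rangle$.

The list $\Omega$ of observed positions consists of $m$ independent uniform draws. A uniform set of $m$ distinct positions can simulate such a list. The algorithm knows $r$, $\kappa$ and the noise level, if there is noise.

## 3 Related Work

Alternating minimization, spectral methods and sum-of-squares methods complete third-order CP tensors from $d^{3/2}\mathrm{poly}(r,\log d)$ entries [2–6]. These results cover centered factors, which ours do not. Barak and Moitra [3] relate the exponent $3/2$ to the refutation of random constraint satisfaction problems. Hamaguchi and Tanigawa [8] study unique recovery from near-linear samples, without an efficient algorithm.

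The closest algorithmic result for CP tensors is due to Yu and Xi [7]. They estimate a constant-rank tensor consistently from $d^{1+\varepsilon}$ entries, given weight vectors correlated with the factors. A nonzero mean supplies such vectors, and the idea that pairwise marginals avoid the $d^{3/2}$ cost appears in their work. For pairwise interaction tensors, Chen, Lyu, King and Xu [9] prove exact convex recovery from $O(dr\log^2d)$ entries under incoherence. For matrices of bounded incoherence, the optimal worst-case order $dr\log d$ was obtained recently [12, 13]. None of these algorithmic bounds is within a constant factor of the parameter count.

Our scalar recursion is the kind of state evolution predicted by statistical physics. See Kabashima et al. [14] for matrix factorization and Cavaliere et al. [15] for sparsely observed tensors of large rank. Those analyses are not rigorous. Gamarnik and Misra [16] study a message passing version of alternating least squares and prove convergence in rank one.

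Many analyses of alternating minimization split the sample among the iterations [17], which rules out a sharp constant. We use color coding [18] instead. Hopkins and Steurer [19] used it to compute sums over self-avoiding walks, and our initialization is of that kind. Here we also apply it to a nonlinear recursion. Our analysis of ridge regression uses the leave-one-out method [20, 21] and Stein's identity.

## 4 Recovery Guarantees

**Theorem 2 (Restatement).** *Consider the model of Section 2 under (1). In (a) and (b), fix $\alpha>\alpha_\star$ and let $m=\lceil\alpha dr\rceil$.*

*(a) A polynomial time algorithm recovers $T$ exactly with probability $1-o(1)$.*

*(b) Fix $\varepsilon,a>0$. Suppose the observations have independent $N(0,\sigma^2)$ errors, where $d^{-a}\le\sigma\le1$. For large $d$, a polynomial time estimator satisfies, at every entry,*
$$\mathbb E(\hat T_{ijk}-T_{ijk})^2\le(1+\varepsilon)\frac{3\sigma^2}{\alpha-3}.$$

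*(c) If the factor laws have densities and $m<3dr-3r(r+1)$, every estimator equals $T$ with probability zero.*

**Proof overview.** We first prove (b). A linear iteration finds estimates that are weakly correlated with the factors. Ridge regression then reduces their noise by a constant factor in each round. The linear iteration requires $\alpha>(3c_2^2+c_3^2)/(2c_2^2)$, the final rounds require $\alpha>3$, and no intermediate round requires more. Part (a) follows from (b) by a two-point argument and Newton's method.

For that last step, we prove (b) in a slightly larger model. We allow $\Phi$ to be changed by a fixed unknown tri-affine form with coefficients at most $1/d$. This is absorbed in the $O(\eta)$ and $O(\eta\delta)$ errors below. We also allow each $\beta_v$ to be changed by a fixed unknown number in $[-1,1]$, which passes unchanged to our estimate of $\beta_v$. All constants are uniform over factor laws with a given sub-Gaussian bound. We may truncate the noise symmetrically at $\sigma\log^2d$.

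**Color coding.** Fix the entry to be predicted and set its three vertices aside. Choose a small constant $\varepsilon_0$, and put $\alpha'=(1-\varepsilon_0)\alpha$ and $n=\lfloor\alpha'r\rfloor$. We require $(1-\varepsilon_0)^2\alpha'>\alpha_\star$. After discarding a small fraction of the data, we may assume that the positions are observed independent Poisson numbers of times.

The algorithm has $t_\star=O(\log d)$ levels. Divide each mode into nearly equal classes, indexed by *colors*. There are $K=Ct_\star$ working colors and a bounded number of reserve colors for each level.

At level $t$ we build a *rule* for every mode and every set $S$ of at least $K-2(t_\star-t)$ working colors. The *inside* of the rule consists of the vertices whose colors are in $S$ or are reserve colors of levels at most $t$. The rule is built from samples that lie entirely inside. When applied to an outside vertex $v$, it reads only samples joining $v$ to two inside vertices. Hence:

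> Conditionally on the inside factors and samples and on the rule, the factors and outputs of distinct outside vertices are independent.

For $C$ large, every outside vertex w.o.p. has at least $n+2$ samples whose other two vertices have colors in $S$. In the analysis we supply fictitious samples if this fails. The pairs $\omega=(j,k)$ in these samples are then i.i.d. and uniform on a finite *population*. We write $\hat{\mathbb E}$ for averages over a population or a class.

A *cell* is the part of the population in which $j$ and $k$ have two given colors. To build the level $t+1$ rule for $S$, we process each cell with the level $t$ rules for the set $S'$ obtained by deleting its colors from $S$. The outputs within one cell are independent. Different cells may be dependent, and we combine them only by a union bound. Each use of a reserve color takes a new one, shared by all sets $S$ at that level.

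**The invariant.**

**Definition 3.** A centered random vector $X$ is *$L$-regular* if, for all $a$ and $B$,
$$\|\langle a,X\rangle\|_p\le L|a|,\qquad \|X^\top BX-\mathbb EX^\top BX\|_{p/2}\le L^2\|B\|_F.$$

**Definition 4.** A rule is *$(\tau,L)$-valid* if, conditionally on its inside, its output at an outside vertex has the form
$$x=G(u+\sqrt\tau\,\xi)+x_0,\qquad b=\beta+\langle l,u\rangle+b_0+\sqrt\tau\,\xi_0 .$$
Here $G$ is invertible and $|l|\prec1$. The quantities $G,x_0,l,b_0$ and the law of $X=(u,\xi,\xi_0)$ do not depend on the vertex, and they need not be known. We require:

- **(S1)** $\mathbb E[(\xi,\xi_0)\mid u]=0$, $\operatorname{Cov}\xi=I+O(\eta)$ and $\operatorname{Var}\xi_0\prec1$.
- **(S2)** $X$ is $L$-regular.
- **(S3)** The expectation of any product of at most four unit linear functionals of $(u,\xi)$ changes by at most $r^{-1/4}$ when $\xi$ is replaced by an independent standard Gaussian vector.

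To a noise level $\tau$ we attach the quantities
$$q=\frac1{1+\tau},\qquad \delta=\min(1,\sqrt\tau),\qquad \bar u=q(u+\sqrt\tau\,\xi),$$
$$\gamma=\gamma(q)=2c_2^2q+c_3^2q^2,\qquad F(q)=3c_2^2(1-q^2)+c_3^2(1-q^3).$$
Note that $F(q)\asymp\gamma\tau\asymp\delta^2$. We will always have $d^{-O(1)}\le\tau\prec1$, $L=r^{o(1)}$ and $\sigma^2=O(\delta^2r)$.

The following lemma removes the unknown coordinate systems. In particular, we never compute a CP decomposition.

**Lemma 5 (Calibration).** *Take one $(\tau,L)$-valid rule for each mode, possibly for different sets $S$. Using a reserve color, we can compute a function $\hat T$ of three outputs such that, w.o.p.,*
$$\hat T(i,j,k)=\Phi(\bar u_i,\bar u_j,\bar u_k)+\hat\beta_i+\hat\beta_j+\hat\beta_k+E(\bar u_i,\bar u_j,\bar u_k).$$
*The form $E$ is tri-affine with coefficients $O(\eta\delta)$. Each $\hat\beta_v$ is an affine function of $(x_v,b_v)$ determined by its rule, and $\hat\beta_v-\beta_v$ is linear in $X_v$ with coefficient norm $\prec\delta$.*

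*Proof.* Select $d/\mathrm{polylog}(d)$ vertex-disjoint samples within the reserve color. They are conditionally i.i.d. Regress their values minus $b_i+b_j+b_k$ on all tri-affine functions of $(x_i,x_j,x_k)$, and add $b_i+b_j+b_k$ back.

By independence, the population solution replaces each $u$ and each $\beta-b$ by its best affine predictor from $x$. By (S1), the predictor of $u$ is $(I+O(\eta\delta^2))\bar u$, and the prediction error of $\beta-b$ has the stated form.

In orthonormal coordinates, the $(r+1)^3$ features are w.o.p. at most $r^C$ and the residuals are at most $r^C\delta$. Hoeffding's inequality shows that the empirical Gram matrix is $I+O(\eta)$ and the empirical correlation with the residual is $O(\eta\delta)$. ∎

The next two lemmas are proved in Appendices D and C, respectively.

**Lemma 6 (Initialization).** *After $O(\log d)$ levels, all rules are w.o.p. $(\tau,L)$-valid, for prescribed values $1\le\tau,L\prec1$.*

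**Lemma 7 (Improvement).** *Suppose that all level $t$ rules are $(\tau,L)$-valid and that*
$$\sigma^2/r+F(q)\le(1-\varepsilon_0)^2\alpha'\gamma\tau.\tag{2}$$
*Then we can build level $t+1$ rules that are w.o.p. $\big((1-\varepsilon_0)\tau,\ \ell^C(1+L\delta)\big)$-valid.*

*Proof of Theorem 2(b).* We have
$$\frac{F(q)}{\gamma\tau}=\frac{3c_2^2(1+q)+c_3^2(1+q+q^2)}{2c_2^2+c_3^2q}\le\alpha_\star.\tag{3}$$
Indeed, the numerator minus $\alpha_\star$ times the denominator is convex in $q$, and it is nonpositive at $q=0$ and $q=1$.

Start from Lemma 6 and apply Lemma 7 as long as (2) holds. By (3), it holds initially. It forces $\tau\gtrsim\sigma^2/r$, so there are $O(\log d)$ steps. After $O(\log\ell)$ steps we have $\ell^C\delta\le1/2$, and from then on $L$ cannot exceed the larger of its current value and $2\ell^C$. Hence $L\le\ell^{O(\log\ell)}=r^{o(1)}$ at every level.

When (2) first fails, (3) gives $\gamma\tau=O(\sigma^2/r)$. Thus $q\to1$ and $F/(\gamma\tau)\to3$. The failure of (2) now yields
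$$rF(q)\le\frac{(3+o(1))\,\sigma^2}{(1-\varepsilon_0)^2\alpha'-3}.$$
Apply Lemma 5 to the final rules, evaluate $\hat T$ at the three vertices set aside, and clip the result to $[-d,d]$. By independence and (S1), the mean squared error is $rF(q)+o(\delta^2r)+d^{-\omega(1)}$. Taking $\varepsilon_0$ small proves (b). ∎

**Polynomial time algorithms.** The rules are stored by dynamic programming. There are at most $3t_\star2^K=\mathrm{poly}(d)$ of them, and each is built in polynomial time. We repeat the construction for each of the $d^3$ entries. Parts (a) and (c) are proved in Appendix E.

**Discussions.** The authors of [1] ask for guarantees with few iterations and with width polynomial in $r$. After initialization, our method uses factors of width exactly $r$, together with an intercept, and $O(\log d)$ rounds. It is not plain alternating least squares, however, and the exponent in its running time depends on $\alpha$ and $\kappa$.

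## 5 Conclusions and Future Work

For random factors and $c_3^2\le3c_2^2$, the parameter count is the exact threshold for efficient completion. This covers both quadratic models of [1] and CP tensors with $\mu^2\ge1/3$.

Several problems remain open. For $c_3^2>3c_2^2$, our bound is optimal up to a constant factor, but we do not prove that efficient algorithms need $\alpha_\star dr$ entries. We make no claim about centered CP tensors or worst-case factors. It would also be valuable to reach the threshold in nearly linear time, and to extend (1) to $\log d\ll r\ll d$.

## A Concentration Tools

We use the inequalities of Hoeffding, Hanson–Wright, Talagrand and Vapnik–Chervonenkis, and the matrix Chernoff and Bernstein inequalities, in their standard forms. Variables that are bounded w.o.p. are truncated first. They have polynomially bounded moments, so truncation changes expectations by $d^{-\omega(1)}$.

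We also use the following consequence of [22]. Suppose a matrix has $r$ columns, at least $1.4r$ rows, and i.i.d. entries $a$ with $\sup_x\mathbb P(|a-x|\le c)\le1-c$. Then its least singular value is at least $c'\sqrt r$ with probability at least $1-e^{-c'r}$, for large $r$, where $c'$ depends only on $c$.

Let $f$ be a function of independent samples $\omega_1,\dots,\omega_n$. Let $f^{(s)}$ not depend on $\omega_s$, and let $\mathbb E_s$ integrate over $\omega_s$. The Burkholder–Rosenthal inequality for the Doob martingale gives, for $k\ge2$,
$$\|f-\mathbb Ef\|_k\le Ck\max_s\Big(\big\|\big(n\mathbb E_s(f-f^{(s)})^2\big)^{1/2}\big\|_k+n^{1/k}\|f-f^{(s)}\|_k\Big).\tag{4}$$

**Lemma 8.** *Let the vector $\xi(u,\omega_1,\dots,\omega_n)$ be affine in $u$, and let the operator norm of its slope have $L^p$ norm at most $L$, where $L\ge1$. Suppose there are $\xi^{(s)}$ and $b_s$, not depending on $\omega_s$, such that $D_s=\xi-\xi^{(s)}$ satisfies*
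$$|D_s|\le b_s,\qquad \mathbb E_sD_sD_s^\top\preceq b_s^2I/n,\qquad\|b_s\|_p\le L.$$
*Then $(u,\xi-\mathbb E[\xi\mid u])$ is $\ell^CL$-regular.*

*Proof.* Subtract $\mathbb E[\xi\mid u]$ from $\xi$ and from every $\xi^{(s)}$, and apply (4) conditionally on $u$. This bounds the linear functionals of $\xi$, and also the mixed forms $u^\top B\xi$. Summing over the rows of $B$ gives $\||B\xi^{(s)}|\|_p\prec L\|B\|_F$.

For symmetric $B$, the increment of $\xi^\top B\xi$ is $2\langle B\xi^{(s)},D_s\rangle+D_s^\top BD_s$. Its square, and $n$ times its $\mathbb E_s$-mean square, are both at most
$$C\big(b_s^2|B\xi^{(s)}|^2+b_s^4\|B\|_F^2\big).$$
So (4) bounds the deviation of $\xi^\top B\xi$ from its mean given $u$. That mean is a quadratic polynomial in $u$ whose linear and quadratic coefficients have norm $\prec L^2\|B\|_F$. Hanson–Wright applies to it and to $u^\top Bu$. ∎

## B Ridge Regression

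Let $3r\le n\le Cr$, and let $\omega_1,\dots,\omega_n$ be i.i.d. and independent of $u$. The feature $z(\omega)\in\mathbb R^{r+1}$ has last coordinate $1$, satisfies $\mathbb Ezz^\top=I$, and takes each of its values with probability at least $d^{-2}$. Let $\Pi$ project onto the first $r$ coordinates. The response is
$$y=\langle z,\theta(u)\rangle+w,\qquad w=w_0(\omega)+\delta\langle u,\zeta(\omega)\rangle,\qquad \mathbb Ezw_0=0,\quad\mathbb Ez\zeta^\top=0,\tag{5}$$
where $\Pi\theta(u)=\Theta u+\theta_0$ and $\|\Theta\|,|\theta_0|\prec1$.

Given $d^{-O(1)}\le\tau_+\prec\delta^2$ and a fixed vector $g_0$, put
$$q_+=\frac1{1+\tau_+},\qquad D=(I+\tau_+\Pi)^{-1},\qquad\lambda=\tau_+\Big(1-\frac{\operatorname{tr}D}n\Big),$$
$$R=\Big(\sum_sz_sz_s^\top+n\lambda\Pi\Big)^{-1},\qquad\hat\theta=R\Big(\sum_sz_sy_s-ng_0\Big).$$
Write $\Delta=\hat\theta-\theta(u)$, $\Delta^\circ=\Delta-\mathbb E[\Delta\mid u]$ and $e(\omega)=w-\langle z,\Delta\rangle$. The test error is $\mathcal E=\mathbb Ee(\omega)^2$, where $\omega$ is a fresh sample.

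Assume the following for some $1\le\Lambda\le r^{o(1)}$.

- **(D1)** $|z|^2+|\zeta|^2\le Cr$ and $\|\mathbb E\zeta\zeta^\top\|\le C$. Except with probability $e^{-\log^3d}$, we have $\|nR\|\le\mathrm{polylog}(d)$, also after deleting up to two samples.
- **(D2)** $|w_0|,|g_0|\prec\Lambda\delta\sqrt r$ and $|\mathbb E\Delta|\prec\delta$.
- **(D3)** The vector $W=(z,\zeta)$ satisfies $\operatorname{Var}(W^\top BW)\le r^{o(1)}\|B\|_F^2$ for every $B$.
- **(D4)** For every unit $a$, $\mathbb E\langle a,z\rangle^4\prec1$ and $\mathbb P(|\langle a,z\rangle|>r^{1/10})\le d^{-1/3}$.

**Lemma 9.** *The vector $(u,\Delta^\circ/\delta)$ is $\ell^C\Lambda$-regular. The slope $\Gamma$ of $\mathbb E[\Delta\mid u]$ is $-(1-q_+)\Theta+O(\delta r^{-1/3})$. In operator norm,*
$$\operatorname{Cov}\Delta^\circ=\tfrac1nDVD+O(\delta^2r^{-1/3}),\qquad V=\mathbb E[w_0^2zz^\top]+(\mathcal E-\mathbb Ew_0^2)I.$$
*Joint moments of order at most four of unit functionals of $(u,\Delta^\circ/\delta)$ change by $O(r^{-1/3})$ when $\Delta^\circ$ is replaced by an independent Gaussian vector with the same covariance.*

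*Proof.* Put $g=\lambda\Pi\theta(u)+g_0$, so that $\Delta=R(\sum_sz_sw_s-ng)$. In this proof a prime denotes deletion of sample 1. With $h_1=z_1^\top R'z_1$ and $\varphi=e(\omega_1)=e'(\omega_1)/(1+h_1)$, we have
$$\Delta-\Delta'=R'z_1\varphi,\qquad R'-R=\frac{R'z_1z_1^\top R'}{1+h_1},\qquad\lambda\Pi\Delta+g=\frac1n\sum_sz_se(\omega_s).\tag{6}$$

By matrix Chernoff, the sample matrices of $z$ and $\zeta$ have norm at most $\sqrt n\,\mathrm{polylog}(d)$, except with probability $e^{-\log^3d}$. Since $\|R\|\le\mathrm{poly}(d)$ always, these exceptions and those in (D1) are negligible in $L^p$. Off them, $|\Delta|\prec\sup|w|+|g|$, and the slope of $\Delta$ in $u$ has norm $\prec\delta$.

*Step 1: a uniform bound on the residual.* Put
$$\nu=\sup_\omega|w|+|g|+\sup_\omega|\langle z,\mathbb E[\Delta\mid u]\rangle|.$$
By (D2) and the sub-Gaussianity of $u$, $\|\nu\|_p\prec\Lambda\delta\sqrt r$.

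Condition on $u$. Let $Y$ and $Y'$ be the $L^p$ norms of $e(\omega)$ and $e'(\omega)$ over the sample and a fresh $\omega$. Since $|R'z_1|\le n^{-1/2}\mathrm{polylog}(d)$, (D4) gives
$$n\,\mathbb E_\omega|\langle z,R'z_1\rangle|^p\le n(\log d)^{Cp}\big(r^{-2p/5}+d^{-1/3}\big).$$
The $p$-th root of the right side is $o(1/p)$. Hence $n^{1/p}\|e-e'\|_p\le o(1/p)Y'+\nu$. The fourth moment bound in (D4) also gives, for every $\omega$,
$$n\mathbb E_1(e(\omega)-e'(\omega))^2\prec\sup w^2+|\Delta'|^2\prec\nu^2.$$

Apply (4) for each $\omega$ and average the $p$-th powers. This gives $Y\le\ell^C\nu+o(1)Y'$. We also have $Y'\le Y+o(1)Y'+\nu$, so $Y'\prec\nu$. Passing to the supremum over $z$ costs $d^{2/p}\le\ell$. Therefore
$$M=\sup_\omega|e'(\omega)|\quad\text{satisfies}\quad\|M\|_p\prec\Lambda\delta\sqrt r.$$

By (6), Lemma 8 applies to $\Delta/\delta$ with $b_s\prec M/(\delta\sqrt n)$. This proves regularity. Deleting a second sample increases $M$ by at most a polylogarithmic factor, again by (6), so $\Delta'$ is regular in the same sense.

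*Step 2: the resolvent and the slope.* Let $h=\mathbb E\operatorname{tr}R'$. By (4) and (D3),
$$\|\operatorname{tr}R'-h\|_p+\|h_1-h\|_2\le r^{-1/2+o(1)}.$$
Take expectations in $I=\sum_sRz_sz_s^\top+n\lambda R\Pi$, and use (6) and (D4). In operator norm,
$$\mathbb E[nR]\big((1+h)^{-1}I+\lambda\Pi\big)=I+O(r^{-1/2+o(1)}).$$
Solving for $\mathbb E[nR]$ and taking the trace gives
$$\frac h{1+h}=\frac1n\operatorname{tr}\big(I+(1+h)\lambda\Pi\big)^{-1}+O(r^{-1/2+o(1)}).$$
The left side increases in $h$ and the main term on the right decreases. They are equal when $(1+h)\lambda=\tau_+$, so this identity holds up to $r^{-1/2+o(1)}$. Moreover, (4) and (D4) give $\operatorname{Var}(a^\top nR'b)\prec1/n$ for unit $a,b$. Thus
$$\|a^\top nR'b-(1+h)a^\top Db\|_2\le r^{-1/2+o(1)}.\tag{7}$$

The derivative of $\Delta$ in a unit direction $a$ solves the same regression with $w=\delta\langle a,\zeta\rangle$ and $g=\lambda\Theta a$. Its test residual has $L^4$ norm at most $\delta r^{o(1)}$. Taking expectations in its normal equation (6) gives
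$$\lambda\Pi\Gamma a+\lambda\Theta a=-\frac{\Gamma a}{1+h}+O(\delta r^{-1/2+o(1)}).$$
This is the claim about $\Gamma$.

*Step 3: the weighted covariance.* We claim that, for every fixed unit $a$,
$$\big\|\,|\mathbb E_\omega[e'^2zz^\top]a-Va|\,\big\|_2\le\delta^2r^{1/2+o(1)}.\tag{8}$$
By duality, (D3) says that every scalar function $\psi(\omega)$ satisfies
$$\|\mathbb E[\psi\,(WW^\top-\mathbb EWW^\top)]\|_F\le r^{o(1)}\|\psi\|_2.\tag{9}$$
Write $e'=w_0+\langle\varpi,W\rangle$ with $\varpi=(-\Delta',\delta u)$. The vector $\varpi/\delta$ has mean of norm at most $r^{o(1)}$, and it is $r^{o(1)}$-regular after centering. Expand $\mathbb E_\omega[e'^2\langle a,z\rangle z]$. Besides $\mathbb E[w_0^2zz^\top]a$, there are three terms.

- The first is $2\,\mathbb E[w_0\langle a,z\rangle zW^\top]\varpi$. Since $\mathbb Ew_0z=0$, (9) bounds the Frobenius norm of the matrix by $\delta r^{1/2+o(1)}$. So this term is within the error in (8).
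- The second is $\mathbb E_\omega\langle\varpi,W\rangle^2\,a$. By regularity, it is within that error of $(\mathcal E-\mathbb Ew_0^2)a$.
- The third has coordinates $\varpi^\top M_l\varpi$, where $M_l=\mathbb E[\langle a,z\rangle z_l(WW^\top-\mathbb EWW^\top)]$. By (9), $\|M_l\|_F\le r^{o(1)}$, so each coordinate has variance at most $\delta^4r^{o(1)}$. By (9) again, its mean in any unit direction is at most $r^{o(1)}\|\mathbb E\varpi\varpi^\top\|_F\le\delta^2r^{1/2+o(1)}$.

This proves (8).

*Step 4: Stein's identity.* Put $\xi=\Delta^\circ/\delta$. Let $f$ be a product of at most three unit functionals of $(u,\xi)$, and let $f'$ be its value with $\Delta'$ in place of $\Delta$ and the same centering. By (6), each factor changes by at most $r^{-1/2+o(1)}$ in $L^4$. The normal equation and exchangeability give, for unit $a$,
$$\lambda\delta\,\mathbb E[\langle\Pi a,\xi\rangle f]=\mathbb E\big[m_a\,(f'-\mathbb E[f\mid u])\big]+\mathbb E[\langle a,z_1\rangle\varphi\,(f-f')],\tag{10}$$
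where $m_a=\mathbb E_1[\langle a,z_1\rangle\varphi]$.

Expand $(1+h_1)^{-1}$ around $h$ to first order, and bound the remainder by the tail estimate in (D4). In $L^2$,
$$m_a=-\frac{\langle a,\Delta'\rangle}{1+h}-\frac{\langle R',N\rangle}{(1+h)^2}+O(\delta r^{-2/5+o(1)}),\qquad N=\mathbb E_\omega[\langle a,z\rangle e'(zz^\top-I)].$$
By (9), $\|N\|_F\le Mr^{o(1)}$, and $N$ is an affine function of $\Delta'$ with slope at most $r^{o(1)}$. Since $\|R'\|_F\prec r^{-1/2}$, we have $\|\langle R',N\rangle\|_2\le\delta r^{o(1)}$.

Now delete a second sample, and mark the result by a double prime. The change in $\langle R',N\rangle$ has three parts.

- The change in the resolvent contributes at most $|z_2^\top R''N''R''z_2|$.
- The change in $\Delta'$ contributes at most $M|\langle v,R''z_2\rangle|$, where $v$ does not depend on $\omega_2$ and $|v|\le r^{-1/2+o(1)}$.
- The product of the two changes contributes at most $r^{o(1)}\|R'-R''\|_F|\Delta'-\Delta''|$.

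Each part is at most $\delta r^{-1+o(1)}$ in $L^2$, using (D3) for the first. By (4), $\langle R',N\rangle$ is within $\delta r^{-1/2+o(1)}$ of a function of $u$. The first term on the right of (10) is therefore
$$-\frac{\delta\,\mathbb E[\langle a,\xi\rangle f]}{1+h}+O(\delta r^{-2/5+o(1)}).$$

By Taylor's formula, the second term is $\delta^{-1}\mathbb E[\langle a,z_1\rangle\varphi^2\,z_1^\top R'\nabla_\xi f']$, up to the same error. Replace $h_1$ by $h$ and apply (8) and (7). After substituting $Da$ for $a$, we obtain
$$\mathbb E[\langle a,\xi\rangle f]=\frac{a^\top DVD\;\mathbb E\nabla_\xi f}{n\delta^2}+O(r^{-2/5+o(1)}).$$
Linear $f$ gives the covariance. Induction on the number of factors involving $\xi$ gives the moments. ∎

## C Proof of Lemma 7

We describe the rule for mode 1 and a set $S$. Put $\tau_+=(1-\varepsilon_0)\tau$.

**The regression problem.** In each cell apply Lemma 5, using the level $t$ rule for $S$ in mode 1 and the rules for $S'$ in modes 2 and 3. For $\omega=(j,k)$, take the gradient of $\hat T(i,j,k)$ in $x_i$. Center and whiten it over the whole population, and append a coordinate $1$. This defines $z(\omega)$. The response $y$ is the observed value minus the average of $\hat T(i,j,k)$ over the mode 1 vertices $i$ of the reserve color. We regard the observation noise as part of $\omega$.

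Write $Z=Z(u_j,u_k)$ and $\bar Z=Z(\bar u_j,\bar u_k)$. The mode 1 rule is common to all cells. Hence the gradient is one fixed invertible affine function of a vector $\tilde Z=\bar Z+O(\eta\delta)$. For an outside vertex with factor $u$,
$$y=\langle u-\bar u_{\rm res},\tilde Z\rangle+\beta+\text{const}+\langle u,Z-\tilde Z\rangle+\tilde w_0,$$
$$\tilde w_0=w_\star+(\beta_j-\hat\beta_j)+(\beta_k-\hat\beta_k)+\text{noise}+O(\eta\delta),$$
where $w_\star=c_2(\langle u_j,u_k\rangle-\langle\bar u_j,\bar u_k\rangle)$, and $\bar u_{\rm res}=O(\eta)$ is the reserve average.

By Hoeffding's inequality, averages of monomials of bounded degree in $X_v$ over a class are w.o.p. within $\eta$ of their expectations. We may therefore compute moments in a cell as if $X_j$ and $X_k$ were independent draws from their laws.

The vector $\chi=\bar u/\sqrt q$ has covariance $I+O(\eta)$, and
$$\bar Z/\sqrt\gamma=c_2'(\chi_j+\chi_k)+c_3'\,\chi_j\odot\chi_k,\qquad 2c_2'^2+c_3'^2=1.$$
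So $z=(\bar Z/\sqrt\gamma,1)+O(\eta)$ after a rotation of the first $r$ coordinates, under which the regression is equivariant.

Both $Z-\bar Z$ and $w_\star$ are orthogonal, up to $O(\eta\delta)$, to bi-affine functions of $(\chi_j,\chi_k)$. Subtracting the projections on $z$ thus puts $y$ in the form (5), with
$$\Theta=\sqrt\gamma\,I+O(\eta),\qquad\zeta=(Z-\bar Z)/\delta+O(\eta),\qquad w_0=\tilde w_0-\langle z,v\rangle,\quad|v|\prec\delta.$$
Apart from $w_\star$ and the noise, the terms of $w_0$ are $\prec\delta\sqrt r$ pointwise and at most $\delta r^{o(1)}$ in $L^4$. Orthogonality also gives
$$\mathbb Ew^2=\sigma^2+r\big(\gamma(1)-\gamma+c_2^2(1-q^2)\big)+o(\delta^2r)=\sigma^2+r\big(F(q)-\gamma(1-q)\big)+o(\delta^2r).\tag{11}$$

**Norms and (D3).** Both $\bar Z/\sqrt\gamma$ and $(Z-\bar Z)/\delta$ are combinations, with bounded coefficients, of $u_j,\xi_j,u_k,\xi_k$ and the four entrywise products between $j$ and $k$. By (S1) and (S2), each of these eight vectors has a bounded second moment matrix, and has squared norm at most $Cr$ w.o.p.

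Given $X_k$, the eight vectors are affine in $X_j$, with slope $O(1+\max_l|X_{kl}|)=r^{o(1)}$. A quadratic form $B$ in them therefore has expected conditional variance at most $r^{o(1)}\|B\|_F^2$. Its conditional mean is, up to $O(\eta)\|B\|_F$, a quadratic polynomial in $X_k$ whose nonconstant coefficients have norm $O(\|B\|_F)$. Applying (S2) again proves (D3) within a cell. All cells have the same second moments up to $O(\eta)$, so (D3) holds for the population.

**Condition (D4).** By (S3), $\mathbb E\langle b,\chi\rangle^4\le C|b|^4$ for every $b$. Conditioning on $\chi_k$ gives $\mathbb E\langle a,z\rangle^4\le C$ for unit $a$.

By (S2) and the Vapnik–Chervonenkis inequality, w.o.p. every unit $b$ satisfies $|\langle b,\chi_v\rangle|\le\ell L$ for all but an $\eta$ fraction of each class. Apply this for each fixed $k$ to the direction of $a\odot(c_2'\mathbf 1+c_3'\chi_k)$, and also to $\langle a,\chi_k\rangle$. This gives the tail bound.

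**Condition (D1).** We show that, for a parameter $(\vartheta,t)\in\mathbb R^r\times\mathbb R$, the quadratic form of $R^{-1}$ is at least $n|\vartheta|^2/\mathrm{polylog}(d)$. The upper bound on the norm of the sample matrix then gives the same estimate with $|\vartheta|^2+t^2$.

If $\tau\ge\log^{-10}d$, the ridge term suffices. Otherwise, matrix Chernoff shows that the sample matrices of $\tilde Z$ and $Z$ differ by $o(\sqrt n)$ in norm, with the required probability. Except with probability $e^{-cr}$, at least $2.9r$ of the sampled pairs are vertex-disjoint. Pair up their rows of $Z$ and subtract within pairs. This eliminates the intercept and leaves at least $1.4r$ rows of i.i.d. entries, with variance bounded below and bounded fourth moment.

By [22], this matrix has least singular value at least $c\sqrt r$, except with probability $e^{-cr}$ over the factors and samples. Markov's inequality gives the required conditional bound for the population, w.o.p.

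**Condition (D2).** In $w_\star$, the terms containing $u_j$ or $u_k$ have coefficients $O(\delta)$. They are $\prec\delta\sqrt r$ by sub-Gaussianity and independence. The remaining term is $O(\delta^2)\langle\xi_j,\xi_k\rangle\prec L\delta^2\sqrt r$. Hence we may take $\Lambda=1+L\delta$.

It remains to choose $g_0$. First run the regression with $g_0=0$ on a reserve class. For one extra sample, $-z\,e(\omega)$ is observable, has conditional mean $\Delta$, and has norm at most $r^C\delta$. Averaging estimates $\mathbb E\Delta$ to within $\eta\delta$.

The matrix $H=\mathbb E[nR]$ can be estimated to within $1/d$ by simulation from the known features. Jensen's inequality gives $H\succeq(1+\lambda)^{-1}I$. A choice of $g_0$ shifts $\mathbb E\Delta$ by $-Hg_0$, so we take $g_0$ to be the estimate of $H^{-1}\mathbb E\Delta$. This gives (D2).

**Decorrelation.** We next show that
$$V=\mathcal EI+o(\delta^2r).\tag{12}$$
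It suffices to prove $\mathbb E[w_\star^2\langle a,z\rangle^2]=\mathbb Ew_\star^2+o(\delta^2r)$ in each cell, uniformly over unit $a$.

Condition on $X_k$. Then $w_\star$ is linear in $(u_j,\xi_j)$, with every coefficient at most $\delta r^{o(1)}$. Also, $\langle a,z\rangle$ is $\langle b,\chi_j\rangle$ plus a constant, where $b=a\odot(c_2'\mathbf 1+c_3'\chi_k)$.

By (S3) we may replace $\xi_j$ by a Gaussian vector, at a cost of $\delta^2r^{3/4+o(1)}$. The third and fourth cumulants of the coordinates of $u_j$ contribute at most $\delta^2r^{1/2+o(1)}$. What remains is the product of the two conditional second moments, plus twice the square of the conditional covariance. That covariance is
$$c_2\sqrt q\,\langle b,u_k-\bar u_k\rangle+O(\eta\delta),$$
which is at most $\delta r^{o(1)}$ by (S1) and (S2). Finally, $\mathbb E[w_\star^2\mid X_k]$ is within $\delta^2r^{1/2+o(1)}$ of its mean, by (S2). This proves (12).

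**The new noise level.** We have $\mathcal E=\mathbb Ew^2+\mathbb E|\Delta|^2$. Lemma 9, (11) and (12) therefore give
$$\frac{\mathcal E}r\Big(1-\frac{q_+^2}{\alpha'}\Big)=\frac{\sigma^2}r+F(q)-\gamma(1-q)+\gamma(1-q_+)^2+o(\delta^2).$$
Use $q\le q_+$, the identity $q_+(1-q_+)=\tau_+q_+^2$, and (2). The right side is at most $\gamma\tau_+\big((1-\varepsilon_0)\alpha'-q_+^2\big)+o(\delta^2)$. Hence
$$\mathcal E/n\le(1-\varepsilon_0+o(1))\,\gamma\tau_+.$$

Let $b$ be the last coordinate of $\hat\theta$. It has the form required by Definition 4. The first $r$ coordinates of $\hat\theta$ have slope $G=\Theta+\Pi\Gamma=q_+\sqrt\gamma\,(I+o(1))$ in $u$. Their noise covariance $\Sigma$ satisfies
$$\Sigma\preceq(1-\varepsilon_0/2)\,\tau_+GG^\top .$$
We obtain $x$ by adding to them an independent Gaussian vector whose covariance is an estimate of $\tau_+GG^\top-\Sigma$.

To make this estimate, use two extra samples at each vertex of another reserve class. Each sample gives conditionally unbiased estimates $zy$ of $\theta(u)$ and $-ze$ of $\Delta$. Covariances between the two samples estimate $\Theta\Theta^\top$, $\Gamma\Theta^\top$ and $\operatorname{Cov}\Delta$ to within $\eta$, $\eta\delta$ and $\eta\delta^2$, respectively. These determine $GG^\top$ to within $\eta$, and $\operatorname{Cov}\Delta^\circ=\operatorname{Cov}\Delta-\Gamma\Gamma^\top$ to within $\eta\delta^2$.

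Thus (S1) holds with $\tau_+$. Conditions (S2) and (S3) follow from Lemma 9, with regularity constant $\ell^C(1+L\delta)$. ∎

**Remark 10.** The input condition (S3) was used only for the fourth moment in (D4) and for (12). Suppose the input satisfies only (S1) and (S2), with $1\le\tau,L\prec1$. Then (D4) follows from (S2), and Lemma 9 gives $\|G^{-1}\Sigma G^{-\top}\|\prec1$. Adding Gaussian noise up to a sufficiently large level $\ell^C$ produces a fully valid rule with parameters $\prec1$.

## D Proof of Lemma 6

**Main effects.** Let $b_v$ be the average of $r/\mathrm{polylog}(d)$ samples joining $v$ to a reserve color. Then $b_v=\beta_v+\langle l,u_v\rangle+b_0+\xi_0$, where $|l|\le\eta$, $\mathbb E[\xi_0\mid u]=0$ and $\|\xi_0\|_{2p}\prec1$. A second reserve color estimates the sum of the three constants $b_0$ with error $\prec1$. After subtraction, the observations are
$$y=\Phi(u_i,u_j,u_k)+\beta_i'+\beta_j'+\beta_k'+\text{noise},\qquad\beta_v'\prec1.$$

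**A linear recursion.** Start by letting $f_v\in\mathbb R^{3d}$ be $\sqrt d$ times the $v$-th basis vector. In each cell, let $f^\circ$ be the output of the previous level for $S'$, centered over its class. The next rule is
$$f_v=\frac1n\sum_{s=1}^ny_s\bar f(\omega_s),\qquad\bar f(j,k)=\frac{f_j^\circ+f_k^\circ}{2c_2}.$$
Let $\rho_t$, $s_t$ and $\vartheta_t$ be the maxima of $|f^\circ|$, $\|\hat{\mathbb E}f^\circ f^{\circ\top}\|^{1/2}$ and $\|\hat Q\|$ over all level $t$ rules and outside classes, where $\hat Q=\hat{\mathbb E}uf^{\circ\top}$.

Centering gives $f_v=Q^\top u_v+\text{const}+\xi$, where $\mathbb E[\xi\mid u_v,\beta'_v]=0$. The matrix $Q=\hat{\mathbb E}Z\bar f^\top$ is within $\eta\vartheta_t$ of an average of the previous matrices $\hat Q$.

Uniformly over the population, w.o.p.,
$$\mathbb E[y^2\mid j,k]=(2c_2^2+c_3^2)r+c_2^2\langle u_j,u_k\rangle^2+o(r).$$
The average of $\langle u_j,u_k\rangle^2$ over either vertex is $(1+o(1))r$. For centered functions $\psi,\psi'$ on the two classes,
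$$\hat{\mathbb E}[\langle u_j,u_k\rangle^2\psi(j)\psi'(k)]=\langle\hat{\mathbb E}\psi uu^\top,\hat{\mathbb E}\psi'uu^\top\rangle=O(\|\psi\|_2\|\psi'\|_2).$$
Consequently,
$$\operatorname{Cov}\xi\preceq(\varrho+o(1))\,s_t^2I,\qquad\varrho=\frac{3c_2^2+c_3^2}{2c_2^2\alpha'}<1.$$

For a given outside vertex, w.o.p., $|y|\prec\sqrt r$ throughout the population and $\hat{\mathbb E}y^2=(3c_2^2+c_3^2+o(1))r$. Also, $\hat{\mathbb E}|\langle f_j^\circ,f_k^\circ\rangle|\le s_t\rho_t$. So the conditional mean of $|\xi|^2$ is at most $(\varrho+o(1))\rho_t^2+\ell^Cs_t\rho_t$.

Fix $\varrho_1\in(\sqrt\varrho,1)$. Talagrand's inequality for $|\xi|$, matrix Chernoff for $\hat{\mathbb E}\xi\xi^\top$, and matrix Bernstein for $\hat{\mathbb E}u\xi^\top$ give, w.o.p.,
$$\begin{aligned}\rho_{t+1}&\le\varrho_1\rho_t+\ell^C\sqrt r\,(s_t+\vartheta_t),\\ s_{t+1}&\le\varrho_1s_t+C\vartheta_t+\ell^C\rho_t/\sqrt d,\\ \|\hat Q_{t+1}-\operatorname{avg}\hat Q_t\|&\le\eta(s_t+\vartheta_t)+\ell^C\rho_t/\sqrt d.\end{aligned}\tag{13}$$
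Initially $\rho_0\le\sqrt d$ and $s_0,\vartheta_0\prec1$. Summing (13) shows that, for $t=O(\log d)$,
$$s_t,\vartheta_t\prec1,\qquad\rho_t\prec\sqrt r+\varrho_1^t\sqrt d.$$
We stop when $\varrho_1^t\sqrt d\le1$.

Let $U$ be the $3d\times r$ matrix of all factors. By linearity, $U^\top f_v/\sqrt d$ follows the same recursion, started from $u_v$. For that start, $\rho_0=O(\sqrt r)$ and $\hat Q_0=I+O(\eta)$. So (13) gives $QU/\sqrt d=I+O(\eta)$ at every level. Since $\|U\|\le2\sqrt d$, all $r$ singular values of $Q$ are at least $1/3$.

**Reduction to $r$ coordinates.** On a reserve class, take the empirical covariance between $f_v$ and the vector $y\bar f$ from one extra sample. By Hoeffding's inequality in Hilbert space, it is within $\eta$ of $Q^\top Q$. Symmetrize it, and let $P$ whiten its top $r$ eigenspace. Then $\|P\|=O(1)$, and $G=PQ^\top$ satisfies $GG^\top=I+O(\eta)$.

Lemma 8 applies to $Pf_v$ with $L\prec1$, apart from the term $\beta_v'\,n^{-1}\sum_sP\bar f(\omega_s)$. That term and $\xi_0$ have $L^p$ norm $\prec1$, so including them preserves regularity with a constant $\prec1$.

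The noise covariance of $Pf_v$ has norm $\prec1$. It equals $\operatorname{Cov}(Pf_v)-GG^\top$, which another reserve class estimates to within $\eta$. Adding Gaussian noise gives (S1) and (S2) for a prescribed $\tau=\ell^C$. One more level, as in Remark 10, gives (S3). ∎

## E Proofs of Theorem 2(a) and 2(c)

In this appendix, $\mathrm{poly}$ denotes a power of $d$ that does not depend on the noise level. Let $\pi$ collect the factors, the coefficients of an arbitrary tri-affine form $\Phi$, and arbitrary corrections to the $\beta_v$. The tensor $\mathcal T(\pi)$ is a polynomial in $\pi$ of bounded degree. Write $J(\pi)$ for its derivative.

**Local geometry.** Unfold $T$ along mode 1, and center its rows and columns. The result is $U_1^\circ\mathcal Z$, where $U_1^\circ$ is the centered factor matrix and the columns of $\mathcal Z$ are the centered vectors $Z(u_j,u_k)$. Both matrices w.o.p. have $r$-th singular value at least $1$. The same holds in the other modes. We use two consequences.

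First, suppose $\|T'-T\|_F=\epsilon\le1/\mathrm{poly}$. Take the top $r$ left singular vectors of the three centered unfoldings of $T'$ as factors. Obtain the tri-affine form by projecting the non-additive part of $T'$, and keep its additive part. By Wedin's theorem, the resulting $\pi'$ is within $\mathrm{poly}\cdot\epsilon$ of a parameter of $T$. That parameter differs from the true one by invertible affine changes of the factor coordinates, which leave $\operatorname{im}J$ unchanged.

Second, at each of these parameters, every $H\in\operatorname{im}J$ has a preimage of norm at most $\mathrm{poly}\cdot\|H\|_F$. Indeed, we may take each factor variation $\dot U_a$ orthogonal to $U_a$ and $\mathbf 1$. Projecting the centered unfolding of $H$ away from $U_a$ and $\mathbf 1$ gives $\dot U_a\mathcal Z$, which bounds $\dot U_a$. The remaining variations are recovered by projection.

**Injectivity.** We claim that, with probability $1-o(1)$, at the true parameter,
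$$|H_\Omega|\ge\|H\|_F/\mathrm{poly}\qquad\text{for all }H\in\operatorname{im}J.\tag{14}$$
Let $b$ be a large constant. Let $\mathcal B$ be the event that some unit vector $h$ has $\|Jh\|_F\ge1/\mathrm{poly}$ and $|(Jh)_\Omega|\le d^{-b}$. By the preimage bound, it suffices to show that $\mathbb P(\mathcal B)=o(1)$.

Put $\nu=d^{-2b}$ and $\sigma=d^{-3b}$. Replace $\pi$ by $\pi+\nu g$, with $g$ standard Gaussian, and divide the factors by $\sqrt{1+\nu^2}$. Observe the resulting tensor on $\Omega$ with noise level $\sigma$. This model is w.o.p. covered by the extended form of part (b). So there is an estimator whose mean squared Frobenius error, on that event, is $O(d^3\sigma^2)$.

Now suppose $\mathcal B$ occurs, and reveal $\pi$, $\Omega$ and the component of $g$ orthogonal to $h$. The data are within total variation $o(1)$ of a Gaussian observation of $\langle g,h\rangle$ with signal-to-noise ratio at most $1$, because $\mathrm{poly}\cdot\nu^2/\sigma=o(1)$. The tensor is affine in this scalar with slope $\nu Jh$, up to an error $\mathrm{poly}\cdot\nu^2$.

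Every estimator therefore has error at least $\nu/\mathrm{poly}$ with constant conditional probability. Comparing the two bounds gives $\mathbb P(\mathcal B)\le\mathrm{poly}\cdot d^{-2b}+o(1)$. Fixing $b$ large proves (14).

**Exact recovery.** Add artificial noise of size $d^{-a}$ to the data, with $a$ a large constant. By part (b) and Markov's inequality, we obtain $T'$ with $\epsilon=\|T'-T\|_F\le d^{2-a}$, with probability $1-o(1)$.

Compute $\pi'$ as above. Let $T''$ be the least squares fit to the exact observations within the affine space $\mathcal T(\pi')+\operatorname{im}J(\pi')$. By Taylor's formula, $T$ is within $\mathrm{poly}\cdot\epsilon^2$ of this space. By the preimage bound, (14) also holds at $\pi'$, with a loss of at most a factor of $2$. Hence
$$\|T''-T\|_F\le\mathrm{poly}\cdot\epsilon^2.$$
For $a$ large enough, iterating this step converges quadratically to $T$. This proves (a).

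**The lower bound.** Almost surely, $T$ determines the column spaces of the three centered factor matrices. So the fibers of $U\mapsto T$ have dimension at most $3r(r+1)$.

Fix $\Omega$. The polynomial map $U\mapsto T_\Omega$ has locally constant rank almost everywhere, and its fibers there have dimension at least $3dr-m>3r(r+1)$. By the coarea formula, the conditional law of $U$ given $T_\Omega$ has a density on such a fiber. It assigns probability zero to the factors of any single tensor. This proves (c).

Theorem 1 follows from Theorem 2 and the examples of Section 2. ∎
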